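# Bayes Risk Consistency of the Leaky Hockey Stick Classifier: A Short Proof from the First-order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Zou (2023) introduced the leaky hockey stick loss (LHS loss), a margin-based loss that diverges to negative infinity. Their main theorem states that the associated kernel classifier is Bayes risk consistent. The difficulty is that the minimal LHS risk can be $-\infty$, so there may be no excess risk to bound. We give a short proof that works with the derivative of the loss and never evaluates the LHS risk. We show that a directional derivative of the risk controls the excess misclassification rate, and we bound this derivative by the first-order optimality condition and the replacement of one observation. The proof needs fewer assumptions than the original theorem. For a universal kernel on a compact input space, it suffices that the conditional class probability lies strictly between 0 and 1 almost surely, and that the tuning parameter satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$. The argument also covers the wider family of negatively divergent losses of Kwon and Zou.

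**Keywords:** Bayes risk consistency, classification-calibration, first-order optimality, negatively divergent loss, stability

## 1. Introduction

We consider the prediction of a label $Y\in\{-1,1\}$ from an input $X\in\mathcal X\subset\mathbb R^d$. A classification function $f$ predicts $\operatorname{sgn}\{f(X)\}$, where $\operatorname{sgn}(0)=1$, and its misclassification rate is $R(f)=\operatorname{pr}[Y\ne\operatorname{sgn}\{f(X)\}]$. Write $p(x)=\operatorname{pr}(Y=1\mid X=x)$. The smallest rate is attained by the Bayes rule $f^*=\operatorname{sgn}(p-1/2)$. A classifier $\hat f_n$ trained on $n$ independent copies of $(X,Y)$ is Bayes risk consistent if $R(\hat f_n)\to R(f^*)$ in probability.

Kwon and Zou (2023) proposed to obtain $\hat f_n$ by regularized empirical risk minimization in a reproducing kernel Hilbert space (RKHS), using the LHS loss

$$
L(u)=\begin{cases}-\log u,&u>1,\\ 1-u,&u\le1.\end{cases}
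$$

Their main result, Theorem 5 of that paper, is the Bayes risk consistency of this classifier. We restate it as Corollary 1 below.

For non-negative losses, the route to consistency is well established. One bounds the excess misclassification rate in terms of the excess surrogate risk and shows that the latter vanishes (Zhang, 2004; Steinwart, 2005; Bartlett et al., 2006). Losses with negative values have also been studied. Christmann et al. (2009) proved consistency in the surrogate risk for shifted Lipschitz losses, and van Rooyen et al. (2015) gave a regret bound for the linear loss $1-u$ over uniformly bounded functions. These results do not settle the present problem. Under the assumptions of Kwon and Zou, the infimum of $\mathrm E[L(Yf(X))]$ can be $-\infty$, and a sequence of functions can then approach the infimum while keeping the wrong sign on a fixed set.

To our knowledge, the argument of Kwon and Zou is the only earlier one for their theorem. It sets aside the inputs where $p(x)$ is close to 0 or 1 and applies a leave-one-out analysis to the remaining excess risk. The inputs set aside contribute their probability times a factor of order $\log(1/\lambda_n)$, where $\lambda_n$ is the tuning parameter. Hence the truncation level and the approximating function must both change with $n$, and their effects must be balanced against $\lambda_n$.

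We avoid this balancing by using

$$
L'(u)=-\frac1{\max(u,1)},\qquad 1+uL'(u)=\max(1-u,0).\tag{1}
$$

The second identity is the key. Although $L(u)$ is unbounded below, $uL'(u)$ is the hinge loss minus one. In an argument based on the derivative, the inputs set aside therefore cost only their probability. We can then keep both the truncation level and the approximating function fixed as $n\to\infty$.

Several ingredients are borrowed. The conditional minimizer and the splitting of the input space come from Kwon and Zou (2023). Testing a monotone equation against the difference between its solution and a fixed function is a classical device (Minty, 1962). The replacement argument is the stability method of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010), which Bassily et al. (2024) and Zhao et al. (2024) applied to similar first-order quantities for variational inequalities. Our contribution is the comparison inequality in Lemma 1, which lets these tools control the misclassification rate even when the minimal risk is infinite.

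Section 2 states the comparison inequality, and Section 3 bounds its leading term for the kernel classifier. Section 4 gives the consistency theorem. Section 5 concludes and treats other negatively divergent losses. Appendix A contains all proofs, none of which relies on a result of Kwon and Zou.

## 2. A First-order Calibration Property

For bounded measurable functions $f$ and $h$, define

$$
G(f,h)=\mathrm E\big[\ell(Yf(X),Yh(X))\big],\qquad\text{where}\quad \ell(u,v)=L'(u)(u-v).
$$

This is the derivative of the LHS risk at $f$ in the direction $f-h$. It will take the place of the excess risk.

Let $m(x)=\min\{p(x),1-p(x)\}$. For $0<\delta\le1$, put

$$
A_\delta=\{x:m(x)\le\delta/2\},\qquad g(\delta)=\operatorname{pr}(X\in A_\delta).
$$

This is the function $g$ of Kwon and Zou (2023). When $m(x)>0$, let

$$
\bar f(x)=\begin{cases}p(x)/\{1-p(x)\},&p(x)\ge1/2,\\ -\{1-p(x)\}/p(x),&p(x)<1/2,\end{cases}
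$$

which minimizes the conditional LHS risk. Define $f_\delta=0$ on $A_\delta$ and $f_\delta=\bar f$ elsewhere, so that $|f_\delta|\le2/\delta$.

**Lemma 1** *(Comparison inequality) For all bounded measurable $f,h$ and all $0<\delta\le1$,*

$$
R(f)-R(f^*)\le G(f,h)+\mathrm E|h(X)-f_\delta(X)|+g(\delta).
$$

The last two terms do not depend on $f$. Thus the growth of the fitted function with $n$ has no effect on them.

## 3. Kernel Leaky Hockey Stick Classifier

### 3.1 Formulation

Let $\mathcal X$ be compact and let $K$ be a continuous positive definite kernel on $\mathcal X$. Denote its RKHS by $\mathcal H_K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With $B=\sup_xK(x,x)<\infty$, the reproducing property gives $\|f\|_\infty^2\le B\|f\|^2$.

Given the training sample $T_n=\{(X_i,Y_i)\}_{i=1}^n$ and $\lambda_n>0$, the classification function in Theorem 5 of Kwon and Zou (2023) is

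$$
\hat f_n=\operatorname*{argmin}_{f\in\mathcal H_K}\left[\frac1n\sum_{i=1}^nL(Y_if(X_i))+\lambda_n\|f\|^2\right].\tag{2}
$$

The objective is continuous and strongly convex, so it has a unique minimizer. Its gradient is continuous in the data, so strong convexity also makes $\hat f_n$ a continuous, hence measurable, function of the data. Differentiating in the direction $k$ gives the first-order condition

$$
2\lambda_n\langle\hat f_n,k\rangle=-\frac1n\sum_{i=1}^nL'(Y_i\hat f_n(X_i))\,Y_ik(X_i)\qquad\text{for all }k\in\mathcal H_K.\tag{3}
$$

Taking $k=K(x,\cdot)$ shows that $\|\hat f_n\|_\infty\le B/(2\lambda_n)$. In particular, the expectations involving $\hat f_n$ below are finite.

### 3.2 A bound on the directional derivative

Condition (3) bounds the empirical version of $G(\hat f_n,h)$. Replacing one observation transfers the bound to the population.

**Lemma 2** *For every fixed $h\in\mathcal H_K$,*

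$$
\mathrm E_{T_n}\big[G(\hat f_n,h)\big]\le\frac{\lambda_n\|h\|^2}{2}+\frac{B(1+\|h\|_\infty)}{n\lambda_n}.
$$

## 4. Bayes Risk Consistency

A continuous kernel on a compact set $\mathcal X$ is universal if every continuous function on $\mathcal X$ is a uniform limit of functions in $\mathcal H_K$ (Steinwart, 2001). For such a kernel, we can choose $h$ close to $f_\delta$ and combine the two lemmas.

**Theorem 1** *(Bayes risk consistency) Let $\mathcal X$ be compact, let $K$ be universal, and suppose that $0<p(X)<1$ almost surely. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $R(\hat f_n)-R(f^*)\to0$ in mean and in probability.*

Theorem 1 contains the original statement.

**Corollary 1** *(Theorem 5 of Kwon and Zou, 2023) Let $\mathcal X$ be compact and let $K$ be universal with $0<\inf K<\sup K<\infty$. Suppose that $g$ is continuous on some interval $(0,\delta')$ and that $g(\delta)\log(1/\delta)\to0$ as $\delta\to0$. If $\lambda_n\to0$ and $\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0$, then $R(\hat f_n)-R(f^*)\to0$ in probability.*

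Thus the continuity of $g$, its rate of decay, and the positive lower bound on $K$ can all be removed. The standing assumption of Kwon and Zou that $p(X)\neq1/2$ almost surely is not needed either.

**Remark 1** *The case of infinite minimal risk already occurs in Corollary 1. For $g$ continuous near zero, Theorem 4 of Kwon and Zou (2023) says that the LHS risk of $\bar f$ is finite exactly when $g(\delta)/\delta$ is integrable near zero. If $g(\delta)=1/\{\log(1/\delta)\log\log(1/\delta)\}$ for small $\delta$, the integral diverges although $g$ satisfies the conditions of Corollary 1.*

**Remark 2** *Our proof also bypasses a step of the original argument that is not valid in general. In Appendix A.13 of Kwon and Zou (2023), an approximating function with $\|h\|_\infty\le M$ is asserted to satisfy $\|h\|^2\le M^2/\inf K$. For the Gaussian kernel on $[0,1]$ and any $\epsilon\in(0,1]$, universality gives an $h\in\mathcal H_K$ with $\|h\|_\infty\le2$ and $h(0)-h(\epsilon)\ge1$. Its norm is at least $1/\|K(0,\cdot)-K(\epsilon,\cdot)\|$, which diverges as $\epsilon\to0$. We need no estimate of $\|h\|$, because our $h$ does not depend on $n$.*

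## 5. Concluding Remarks

Consistency of the kernel LHS classifier follows from one pointwise inequality and one replacement of an observation. The proof does not tie the truncation level to $\lambda_n$, compare different tuning parameters, or require an invertible kernel matrix. We end with two further consequences.

### 5.1 Inputs without label noise

If the assumption on $p$ is dropped from Theorem 1, its proof still gives

$$
\limsup_{n\to\infty}\mathrm E_{T_n}[R(\hat f_n)]-R(f^*)\le\operatorname{pr}\big[p(X)\in\{0,1\}\big].\tag{4}
$$

We do not claim consistency when the right-hand side is positive. The original theorem also excludes that case.

### 5.2 Other negatively divergent losses

For $1<r<\infty$, Kwon and Zou (2023) also considered

$$
L_r(u)=\begin{cases}r(1-u^{1/r}),&u>1,\\1-u,&u\le1.\end{cases}
$$

The same proof applies, with a different estimate on $A_\delta$.

**Theorem 2** *(Bayes risk consistency for $L_r$) Define $\hat f_n$ by (2) with $L_r$ in place of $L$. Under the conditions of Theorem 1, if $\mathrm E[m(X)^{-1/(r-1)}]<\infty$, then $R(\hat f_n)-R(f^*)\to0$ in mean and in probability. The moment condition holds whenever $g(\delta)^{(r-1)/r}\delta^{2/(1-r)}\to0$ as $\delta\to0$.*

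The last condition is the tail assumption in Theorem 7 of Kwon and Zou (2023), so that theorem follows as well.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Since $|L'|\le1$, we have $G(f,f_\delta)\le G(f,h)+\mathrm E|h(X)-f_\delta(X)|$. It therefore suffices to treat $h=f_\delta$.

Fix $x$, and write $p=p(x)$, $q=1-p$ and $t=f(x)$. The conditional excess misclassification rate at $x$ is $e=|p-q|\,\mathbb 1\{\operatorname{sgn}(t)\ne f^*(x)\}$. Let

$$
D(t)=\mathrm E[YL'(Yt)\mid X=x]=pL'(t)-qL'(-t).
$$

The lemma follows by integrating over $x$ the inequality

$$
e\le D(t)\{t-f_\delta(x)\}+\mathbb 1\{x\in A_\delta\},\tag{5}
$$

which we now prove.

(Case 1) Let $x\in A_\delta$. Then $f_\delta(x)=0$, and by (1) the right-hand side of (5) is

$$
\mathrm E[\max(1-Yt,0)\mid X=x]\ \ge\ \operatorname{pr}\{Y\ne\operatorname{sgn}(t)\mid X=x\}\ \ge\ e.
$$

(Case 2) Let $x\notin A_\delta$, and suppose that $p\ge q$, so that $f_\delta(x)=p/q\ge1$. The function $D$ is nondecreasing, with $D(0)=q-p$ and $D(p/q)=0$. Hence $D(t)(t-p/q)\ge0$, which proves (5) if $e=0$. If $e>0$, then $t\le0$. In that case $-D(t)\ge p-q=e$ and $p/q-t\ge1$, and multiplying gives (5). For $p<q$, exchange $p$ with $q$ and replace $t$ by $-t$. ∎

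### A.2 Proof of Lemma 2

Let $(X_0,Y_0)$ be a further independent copy of $(X,Y)$. Let $\tilde f$ solve (2) with $(X_1,Y_1)$ replaced by $(X_0,Y_0)$, and put $\Delta=\hat f_n-\tilde f$. For $i=0,\dots,n$, write

$$
u_i=Y_i\hat f_n(X_i),\qquad\tilde u_i=Y_i\tilde f(X_i),\qquad v_i=Y_ih(X_i).
$$

First, (3) with $k=h-\hat f_n$ gives

$$
\frac1n\sum_{i=1}^n\ell(u_i,v_i)=2\lambda_n\langle\hat f_n,h-\hat f_n\rangle=\frac{\lambda_n\|h\|^2}2-2\lambda_n\|\hat f_n-h/2\|^2\le\frac{\lambda_n\|h\|^2}2.\tag{6}
$$

Next, apply (3) with $k=\Delta$ to both $\hat f_n$ and $\tilde f$, and subtract:

$$
\begin{aligned}
2n\lambda_n\|\Delta\|^2={}&-\sum_{i=2}^n\{L'(u_i)-L'(\tilde u_i)\}(u_i-\tilde u_i)\\
&-L'(u_1)(u_1-\tilde u_1)+L'(\tilde u_0)(u_0-\tilde u_0)\ \le\ 2\|\Delta\|_\infty.
\end{aligned}
$$

The inequality holds because $L'$ is nondecreasing and $|L'|\le1$. Since $\|\Delta\|_\infty^2\le B\|\Delta\|^2$, it follows that $\|\Delta\|_\infty\le B/(n\lambda_n)$.

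By (1), both $L'(u)$ and $uL'(u)$ are 1-Lipschitz, so $\ell(u,v)$ is $(1+|v|)$-Lipschitz in $u$. Therefore

$$
\mathrm E_{T_n}[G(\hat f_n,h)]=\mathrm E[\ell(u_0,v_0)]\le\mathrm E[\ell(\tilde u_0,v_0)]+\frac{B(1+\|h\|_\infty)}{n\lambda_n}.
$$

The observations are independent and identically distributed, and (2) is symmetric in them. Thus $(\tilde u_0,v_0)$ has the same distribution as $(u_i,v_i)$ for each $i=1,\dots,n$. Taking expectations in (6) gives $\mathrm E[\ell(\tilde u_0,v_0)]\le\lambda_n\|h\|^2/2$. ∎

### A.3 Proof of Theorem 1

Fix $0<\delta\le1$. Continuous functions are dense in $L^1$ of any Borel probability measure on a compact metric space (Rudin, 1987, Theorem 3.14). Since $f_\delta$ is bounded and $K$ is universal, there is an $h\in\mathcal H_K$ with $\mathrm E|h(X)-f_\delta(X)|\le\delta$. Lemmas 1 and 2 give

$$
\mathrm E_{T_n}[R(\hat f_n)]-R(f^*)\le\frac{\lambda_n\|h\|^2}2+\frac{B(1+\|h\|_\infty)}{n\lambda_n}+\delta+g(\delta).
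$$

Let $n\to\infty$ and then $\delta\to0$. As $g(\delta)\to\operatorname{pr}\{m(X)=0\}$, we obtain (4), whose right-hand side is zero by assumption. Since $R(\hat f_n)-R(f^*)\ge0$, this is convergence in mean, and Markov's inequality gives convergence in probability. ∎

### A.4 Proof of Corollary 1

The condition on $g$ implies $g(\delta)\to0$, so $0<p(X)<1$ almost surely. Averaging the increments $\lambda_{j+1}^{-1}-\lambda_j^{-1}$ over $j<n$ gives $(n\lambda_n)^{-1}\to0$. Hence Theorem 1 applies. ∎

### A.5 Proof of Theorem 2

Define $\ell$, $G$ and $D$ using $L_r$. The derivative $L_r'(u)=-\max(u,1)^{1/r-1}$ is nondecreasing and satisfies $|L_r'|\le1$. Both $L_r'(u)$ and $uL_r'(u)$ are 1-Lipschitz. Section 3.1 and Appendix A.2 use no other property of the loss, so Lemma 2 holds for $L_r$.

In the definition of $f_\delta$, replace $\bar f$ by $\bar f_r=\operatorname{sgn}(\bar f)|\bar f|^{r/(r-1)}$. Then $f_\delta$ is still bounded, $D(\bar f_r(x))=0$ and $|\bar f_r(x)|\ge1$. Case 2 of Appendix A.1 therefore holds with $\bar f_r(x)$ in place of $p/q$.

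In place of Case 1, we show that whenever $m(x)>0$,

$$
e\le tD(t)+m(x)^{-1/(r-1)}.
$$

By symmetry, take $p\ge q$. If $t\le0$ or $t\ge\bar f_r(x)$, then $tD(t)\ge0$ and $e\le1\le q^{-1/(r-1)}$. If $0<t<\bar f_r(x)$, then $e=0$ and

$$
tD(t)=p\,tL_r'(t)+qt\ge-\bar f_r(x)^{1/r}\ge-q^{-1/(r-1)}.
$$

Thus Lemma 1 holds with $g(\delta)$ replaced by $\mathrm E[m(X)^{-1/(r-1)}\mathbb 1\{X\in A_\delta\}]$. This tends to zero as $\delta\to0$ by dominated convergence, and the argument of Appendix A.3 proves consistency.

Finally, the stated tail condition means that $g(\delta)=o(\delta^{2r/(r-1)^2})$. Hence, as $s\to\infty$,

$$
\operatorname{pr}\{m(X)^{-1/(r-1)}\ge s\}=g(2s^{1-r})=o(s^{-2r/(r-1)}).
$$

This tail is integrable, so the moment is finite. ∎
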